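\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib}
\setcitestyle{authoryear,open={(},close={)}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\1}{\mathds{1}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\title{Online mFDR control for arbitrarily dependent $z$-tests\\ and its sharp power boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal false discovery rate (mFDR) is the original error criterion of online multiple testing. We ask how much power is compatible with controlling it for one-sided $z$-tests whose joint distribution is arbitrary. Using bootstrap weights, we construct an online procedure that controls the mFDR at every fixed number $N$ of hypotheses and every sample size. We then determine the optimal growth exponent of the expected number of true discoveries in the independent two-group model, where a fraction $N^{-\beta+o(1)}$ of the means equals $(2r\log N)^{1/2}$, with $\beta,r<1$. The new procedure attains this exponent without knowing $N$, $\beta$ or $r$. No procedure with the same guarantee exceeds it, even offline. In particular, the optimal power jumps from zero to one on the curve $r-\beta=(1+\sqrt2)^2(1-\sqrt r)^2$. Procedures that rely only on the validity of the null $p$-values have vanishing power for all $r<1$, like the Bonferroni correction. For dense signals, using the sampling model under the alternative therefore halves the required sample size, to first order.
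\end{abstract}

\section{Introduction}

In many studies hypotheses arrive one at a time, and each must be decided before the next is seen. \citet{foster} formalized this online setting and proposed to control the marginal false discovery rate (mFDR), which compares the expected number of false rejections with the expected number of all rejections. Their alpha-investing rules, like later refinements \citep{aharoni,jm18}, raise the test levels after a discovery. The guarantees require null $p$-values to remain valid given the past. This fails when treatment arms share a control group, or when many analyses draw on one database.

For such situations \citet{jankovic} proposed to compute the test levels from the data, through bootstrap probabilities, rather than from the $p$-values alone. They obtained familywise error control under any dependence, as the sample size grows with the number of hypotheses held fixed. They pointed out that this guarantee is not uniform in the number of hypotheses, and asked whether the approach extends to the (marginal) false discovery rate.

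For the false discovery rate (FDR), finite-sample online procedures under arbitrary dependence are available \citep{zrnic,xu24,xu26}. The same is true of the boundary FDR \citep{zhang}. For the mFDR we know of no such procedure beyond the online Bonferroni correction, and FDR control is no substitute (Example~\ref{ex_lond}).

We answer the mFDR question for one-sided $z$-tests. Theorem~\ref{thm_control} gives an online procedure, based on bootstrap weights, that controls the mFDR at every fixed time under arbitrary dependence. No asymptotics are involved. Our main result, Theorem~\ref{thm_main}, shows that its expected number of true discoveries has the optimal exponent in the usual independent two-group model.

The result can be read as a sample size formula. Suppose that a fraction $N^{-\beta+o(1)}$ of $N$ hypotheses has standardized effect $\theta$, where $0\le\beta<1$, and that each test uses $n=2r\theta^{-2}\log N$ observations. Bonferroni's power tends to one if $r>1$ and to zero if $r<1$. For FDR control under independence and $\beta>0$, the corresponding boundary is $r=\beta$ \citep{ac17,ca21}. For mFDR control under arbitrary dependence we find that it is the solution $r^*(\beta)\in(\beta,1)$ of
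\begin{equation}\label{eq_boundary}
r-\beta=(1+\sqrt2)^2(1-\sqrt r)^2 .
\end{equation}
For example, $r^*(0)=1/2$. The boundary returns to $r=1$ if only the validity of the null $p$-values may be used, or if control is required at stopping times (Theorem~\ref{thm_barrier}). So the step from $p$-values to a model for the data changes the leading term of the sample size.

Several ingredients have earlier sources. Bootstrap weights in online test levels are due to \citet{jankovic}, and our levels have the form of LOND \citep{jm15}. The weights are conservative reproducibility probabilities in the spirit of \citet{shao}. Paying separately for a failed bound on a nuisance parameter goes back at least to \citet{berger}. Rare events on which many null $p$-values are small are a familiar device in worst-case constructions \citep{guo}. Our converse has to do more, because the statistics of false hypotheses must also be exactly normal, and their upper tails supply true discoveries.

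Section~\ref{sec_prelim} fixes the model and reviews existing procedures. Section~\ref{sec_main} introduces the weights and the procedure and states the optimality results. Section~\ref{sec_disc} discusses their scope. The longer proofs are collected in the Appendix.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation and model set-up}

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bPhi=1-\Phi$, and $y_+=\max\{y,0\}$. Fix $\alpha\in(0,1)$. At step $i$ we observe data $\mathcal X_i$ and test $H_i:\mu_i\le0$ with a statistic
\[
Z_i\sim\mathcal N(\mu_i,1),\qquad P_i=\bPhi(Z_i).
\]
For a sample of size $n_i$ from $\mathcal N(\theta_i,1)$ we have $\mu_i=n_i^{1/2}\theta_i$. \emph{Arbitrary dependence} means that every joint distribution with these marginals is allowed. It need not be multivariate normal.

An online procedure rejects $H_i$ if $P_i\le\alpha_i$, where $\alpha_i$ depends on $\mathcal X_1,\dots,\mathcal X_{i-1}$. Let $V(N)$ and $S(N)$ count the false and true rejections among the first $N$ hypotheses, and let $R(N)=V(N)+S(N)$. We drop the argument when it is clear. Following \citet{foster},
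\[
\mFDR(N)=\frac{\E V(N)}{\E R(N)+1}.
\]
The variant with denominator $\E\max\{R,1\}$ lies between $\mFDR$ and $2\,\mFDR$. Our exponents do not depend on $\alpha$, so they are the same for that variant.

For the converse results we allow any randomized rule that sees $Z_1,\dots,Z_N$ at once. We call it \emph{valid} if $\mFDR(N)\le\alpha$ for all means under arbitrary dependence. Equivalently,
\begin{equation}\label{eq_valid}
\E(V-\alpha R)=(1-\alpha)\E R-\E S\le\alpha .
\end{equation}
Rules that use the full normal samples are covered too. Each sample can be simulated from its conditional distribution given $Z_i$, which does not depend on $\mu_i$.

\subsection{Existing procedures for online mFDR control}

Let $(\gamma_i)_{i\in\N}$ be positive with $\sum_i\gamma_i\le1$. \emph{Alpha-Spending} \citep{foster} uses $\alpha_i=\alpha\gamma_i$. It has $\E V\le\alpha$ and is therefore valid. LOND \citep{jm15} uses the larger levels
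\[
\alpha_i=\alpha\gamma_i\{R(i-1)+1\}
\]
and controls the mFDR under independence. \citet{zrnic} extend mFDR control to known local dependence by ignoring the tests that may be dependent on the current one. They also show that LOND controls the FDR, $\E[V/\max\{R,1\}]$, under arbitrary dependence if
\begin{equation}\label{eq_harmonic}
\sum_{i\in\N}\gamma_i\sum_{k=1}^i\frac1k\le1 .
\end{equation}
This correction does not help with the mFDR.

\begin{example}\label{ex_lond}
Let $\gamma_i=i^{-1+o(1)}$. One such choice, which can be scaled to satisfy \eqref{eq_harmonic}, is $\gamma_i\propto 1/\{i\log^3(i+1)\}$. Suppose that all $Z_i$ equal the same standard normal variable. LOND rejects all of the first $N$ hypotheses when $P_1\le\alpha\min_{i\le N}i\gamma_i$, which has probability $N^{-o(1)}$. Hence $\E V=\E R\ge N^{1-o(1)}$ and $\mFDR(N)\to1$.
\end{example}

\section{Multiple testing with reliable weights}\label{sec_main}

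\subsection{Reliable weights}

Let
\[
\psi_i=\PB(P_i\le\alpha\gamma_i),\qquad \Psi_N=\sum_{i\le N}\psi_i .
\]
Thus $\Psi_N$ is the expected number of Alpha-Spending rejections. It does not depend on the dependence structure. A procedure that contains Alpha-Spending has $\E R(N)\ge\Psi_N$, so it can afford $\alpha(1+\Psi_N)$ false rejections on average. To use this allowance we need an estimate of $\Psi_N$ that rarely overshoots, whatever the dependence.

\begin{definition}[Reliable weights]
Let $q>0$. A statistic $\xi_i=\xi_i(\mathcal X_i)\ge0$ is a \emph{$q$-reliable weight} if
\[
\E(\xi_i-\psi_i)_+\le q\,\psi_i
\]
for every distribution of $\mathcal X_i$ in the model, under the null hypothesis and under the alternative.
\end{definition}

This finite-sample condition takes the place of the consistency required by \citet{jankovic}. Since $y\mapsto y_+$ is subadditive, it passes to sums of any length and under any dependence:
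\begin{equation}\label{eq_additive}
\E\Big(\sum_{i\le N}\xi_i-\Psi_N\Big)_+\le q\,\Psi_N .
\end{equation}

\begin{example}[Bootstrap weights]
Let $c_i=\bPhi^{-1}(\alpha\gamma_i)$ be the critical value of Alpha-Spending. Let $Z_i^*\mid\mathcal X_i\sim\mathcal N(Z_i,1)$ be a parametric bootstrap replicate. For $d\ge0$ put
\begin{equation}\label{eq_weights}
\xi_i(d)=\1\{Z_i\ge c_i\}\,\PB(Z_i^*\ge c_i+d\mid\mathcal X_i)=\1\{Z_i\ge c_i\}\,\bPhi(c_i+d-Z_i).
\end{equation}
A rejection is thus counted with the estimated probability that a replication would confirm it with margin $d$.
\end{example}

\begin{lemma}\label{lem_weights}
The weight \eqref{eq_weights} is $q_d$-reliable with $q_d=\bPhi(d)\{1-\log\bPhi(d)\}$.
\end{lemma}

\begin{proof}
Put $\varepsilon=Z_i-\mu_i$ and $h=c_i-\mu_i$. Then $\psi_i=\bPhi(h)$ and $\xi_i(d)=\1\{\varepsilon\ge h\}\bPhi(h+d-\varepsilon)$. The weight can exceed $\psi_i$ only if $\varepsilon\ge\max\{h,d\}$. In that case the pair $(\varepsilon,h+d-\varepsilon)$ has the same sum as $(h,d)$ and is more spread out. Log-concavity of $\bPhi$ gives
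\[
\bPhi(\varepsilon)\,\bPhi(h+d-\varepsilon)\le\psi_i\bPhi(d).
\]
As $\bPhi(\varepsilon)$ is uniformly distributed, and is at most $\psi_i$ when $\varepsilon\ge h$,
\[
\E\{\xi_i(d)-\psi_i\}_+\le\int_0^{\psi_i}\min\Big\{1,\frac{\psi_i\bPhi(d)}{p}\Big\}\,dp=q_d\,\psi_i .\qedhere
\]
\end{proof}

The same proof applies to any location family with a known, continuous, positive and log-concave survival function, for example with logistic or Laplace errors.

\subsection{A test procedure based on reliable weights}

Suppose that $\xi_i(d)$ is $q_d$-reliable for all $i,d\in\N$. Define
\begin{equation}\label{eq_levels}
\alpha_i=\alpha\gamma_i\Big(1+\frac{L_i}{2}\Big),\qquad
L_i=\max_{d\in\{1,\dots,i\}}\Big[\sum_{j<i}\xi_j(d)-\frac{2d(d+1)q_d}{\alpha}\{R(i-1)+1\}\Big]_+ .
\end{equation}
In contrast to LOND, the rejection count enters with a negative sign. The more rejections have been made, the more is at stake if the weights overshoot, and the larger the margin $d$ has to be.

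\begin{theorem}\label{thm_control}
If the null $p$-values are marginally (super-)uniform, procedure \eqref{eq_levels} satisfies $\mFDR(N)\le\alpha$ for every $N\in\N$ under arbitrary dependence. With the weights \eqref{eq_weights} and under \eqref{eq_harmonic}, it also controls the FDR at level $\alpha$ for every $N$.
\end{theorem}

\begin{proof}
Fix $N$. We split the rejections among the first $N$ hypotheses according to whether $L_i\le\Psi_N$ or $L_i>\Psi_N$.

A rejection of the first kind has $P_i\le\alpha\gamma_i(1+\Psi_N/2)$, and this bound is a constant. The expected number of false rejections of this kind is therefore at most $\alpha(1+\Psi_N/2)$.

If there are rejections of the second kind, let $i$ be the last one. Their number is at most $R(i-1)+1$. By the definition of $L_i$ and because $L_i>\Psi_N$,
\[
R(i-1)+1\le\sum_{d\in\N}\frac{\alpha}{2d(d+1)q_d}\Big(\sum_{j\le N}\xi_j(d)-\Psi_N\Big)_+ .
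\]
The right side does not depend on $i$. By \eqref{eq_additive} its expectation is at most $\alpha\Psi_N/2$. Since $\alpha_i\ge\alpha\gamma_i$ for all $i$, we conclude that $\E V\le\alpha(1+\Psi_N)\le\alpha(1+\E R)$.

The second claim follows from the usual argument of \citet{by}. The weights \eqref{eq_weights} give $L_i\le R(i-1)$, so a rejected $H_i$ has $P_i\le\alpha\gamma_iR(i)$. A true $H_i$ therefore contributes at most $\max_{k\le i}k^{-1}\1\{P_i\le\alpha\gamma_ik\}$ to $V/\max\{R,1\}$. This has expectation at most $\alpha\gamma_i\sum_{k\le i}1/k$, and \eqref{eq_harmonic} finishes the proof.
\end{proof}

From now on, \emph{Bootstrap-LOND} means procedure \eqref{eq_levels} with the weights and constants of Lemma~\ref{lem_weights} and a fixed sequence $\gamma_i=i^{-1+o(1)}$.

\subsection{Main result}

We compare valid procedures in the two-group model, parametrized as in \citet{donoho}. This model is used only to measure power.

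\begin{assumption}\label{ass_model}
Let $\beta,r\in[0,1)$. For each $N$, the means $\mu_1,\dots,\mu_N$ are independent. Each equals $\delta_N>0$ with probability $\pi_N$ and is zero otherwise, where
\[
\pi_N=N^{-\beta+o(1)},\qquad \delta_N^2=\{2r+o(1)\}\log N .
\]
The errors $Z_i-\mu_i$ are independent standard normal variables, independent of the means.
\end{assumption}

We write $\E_N$ for expectations in this model and call $\E_NS/(N\pi_N)$ the \emph{power}. Put
\[
t=(2\log N)^{1/2},\qquad \rho=\sqrt r,\qquad g=1-\rho .
\]
To first order, $gt$ is the distance from the signals to the Bonferroni threshold. For $0\le a\le g$ let $M(a)=\sqrt2\,g+(g^2-a^2)^{1/2}$, and define
\begin{equation}\label{eq_exponent}
a^*=\inf\{a\in[0,g]:(\rho+a)^2-\beta\ge M(a)^2\},\qquad k(\beta,r)=\{1-\beta-(a^*)^2\}_+ ,
\end{equation}
with $a^*=g$ if the set is empty. The left side of the inequality increases strictly in $a$, and the right side decreases. The next two lemmas show that $(\rho+a^*)t$ acts as the lowest critical value that a valid procedure can reach. Both are proved in the Appendix.

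\begin{lemma}\label{lem_achieve}
Under Assumption~\ref{ass_model}, Bootstrap-LOND satisfies $1+\E_NS\ge N^{k(\beta,r)+o(1)}$. If $r>r^*(\beta)$, its power tends to one. Both claims remain true if the standard normal errors are jointly normal with correlations $\sigma_{ij}$ for which $\max_i\sum_j|\sigma_{ij}|$ is bounded in $N$.
\end{lemma}

The last condition covers autoregressive errors, and platform trials in which each arm overlaps with a bounded number of others.

An informal calculation explains the constant in \eqref{eq_boundary}. Take $d=ut$ with $u>g$. A signal must cover the distance $(g+u)t$, and this distance is shared between the original error and the bootstrap error. The weights therefore sum to about $N^{1-\beta-(g+u)^2/2}$. If all signals are rejected, the penalty in \eqref{eq_levels} is about $N^{1-\beta-u^2}$. The weights prevail once $u>(1+\sqrt2)g$. At that point the test level is about $N^{-\beta-(1+\sqrt2)^2g^2}$, and it must exceed the typical signal $p$-value $N^{-r}$.

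\begin{lemma}\label{lem_converse}
Under Assumption~\ref{ass_model}, every sequence of valid procedures satisfies $\E_NR\le N^{k(\beta,r)+o(1)}$.
\end{lemma}

Together, the two lemmas determine the optimal power.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass_model} hold. Let the supremum below run over all valid procedures, including randomized offline procedures that know $N$, $\pi_N$ and $\delta_N$. Then
\[
\lim_{N\to\infty}\frac{\log(1+\sup\E_NS)}{\log N}=k(\beta,r),
\]
and Bootstrap-LOND attains this limit for all $(\beta,r)$ simultaneously. With $r_0(\beta)=[1-\{(1-\beta)/2\}^{1/2}]^2$ there are three phases.
\begin{enumerate}
\item If $r\le r_0(\beta)$, then $k(\beta,r)=(1-\beta-g^2)_+$, which is the exponent of Alpha-Spending with $\gamma_i=i^{-1+o(1)}$.
\item If $r_0(\beta)<r<r^*(\beta)$, then $(1-\beta-g^2)_+<k(\beta,r)<1-\beta$.
\item If $r>r^*(\beta)$, then the power of Bootstrap-LOND tends to one.
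\end{enumerate}
In the first two phases the power of every sequence of valid procedures tends to zero.
\end{theorem}

\begin{proof}
The limit follows from Theorem~\ref{thm_control} and Lemmas~\ref{lem_achieve} and~\ref{lem_converse}. Evaluating \eqref{eq_exponent} at $a=g$ shows that $a^*<g$ if and only if $1-\beta>2g^2$, that is, $r>r_0(\beta)$. Evaluating it at $a=0$ shows that $a^*>0$ if and only if $r<r^*(\beta)$. In the latter case $k(\beta,r)<1-\beta$, so the power vanishes. The third phase is part of Lemma~\ref{lem_achieve}.
\end{proof}

Some values of the two boundaries are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$\beta$ & 0 & 0.25 & 0.5 & 0.75\\\hline
$r_0(\beta)$ & 0.09 & 0.15 & 0.25 & 0.42\\
$r^*(\beta)$ & 0.50 & 0.58 & 0.68 & 0.81
\end{tabular}
\end{center}

\begin{remark}
A fixed sample size, a fixed effect and a fixed fraction of signals correspond to $r=\beta=0$. Every valid procedure then makes only $N^{o(1)}$ discoveries on average. So a procedure that keeps a positive discovery rate in this setting cannot control the mFDR under arbitrary dependence for all $N$, however large the fixed sample size is.
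\end{remark}

\subsection{Limits for $p$-value procedures and for stopping times}

Bootstrap-LOND uses the distribution of $Z_i$ under the alternative, and its mFDR guarantee concerns fixed times. Neither feature can be given up. The proof is in the Appendix.

\begin{theorem}\label{thm_barrier}
Consider a sequence of procedures with one of the following properties.
\begin{enumerate}
\item[(a)] $\mFDR(N)\le\alpha$ for every joint distribution in which the null $p$-values are uniform, with no restriction on the other $p$-values.
\item[(b)] The procedure is online, and $\E V(\tau)\le\alpha\{\E R(\tau)+1\}$ for all stopping times $\tau\le N$ of the sequence $(Z_i)$, in the normal model under arbitrary dependence.
\end{enumerate}
Under Assumption~\ref{ass_model}, $\E_NR\le N^{(1-\beta-g^2)_++o(1)}$. In particular, the power tends to zero for every $r<1$.
\end{theorem}

\section{Discussion}\label{sec_disc}

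For $z$-tests, bootstrap weights give finite-sample online mFDR control under arbitrary dependence. In the two-group model they gain as much over the Bonferroni correction as any valid method can, at the level of exponents. Deciding online costs nothing at this level.

The optimality is of first order. The factors $N^{o(1)}$ may be substantial at realistic $N$. We have not tuned the constants in \eqref{eq_levels} or run simulations. In finite samples we claim only error control, and levels at least as large as those of Alpha-Spending with the same $(\gamma_i)$.

The converse needs only statistics that are independent given a latent variable with finitely many values. These distributions are not jointly normal, so the boundary may be lower if joint normality is assumed. It is also open whether Bootstrap-LOND remains optimal when the signals have several different orders of magnitude. Finally, Theorem~\ref{thm_control} applies to any test for which reliable weights can be found, and it would be useful to construct them for $t$-tests and nonparametric tests.

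\section*{Appendix}
\subsection*{Deferred proofs and derivations}

Throughout, $N$ is large and $\delta=\delta_N=\{\rho+o(1)\}t$. We repeatedly use that, for fixed $y\ge0$, both $\varphi$ and $\bPhi$ take the value $N^{-y^2+o(1)}$ at $\{y+o(1)\}t$. Inequality \eqref{eq_valid} holds for random means as well, by conditioning on them.

\begin{proof}[Proof of Lemma~\ref{lem_achieve}]
Let $Y_i\in[0,1]$ be a function of $(\mu_i,Z_i)$. We use the inequality of \citet{gebelein}: functions of two jointly normal variables with correlation $\sigma$ have correlation at most $|\sigma|$ in absolute value. After averaging over the independent means, it gives $|\mathrm{cov}(Y_i,Y_j)|\le|\sigma_{ij}|(\E Y_i+\E Y_j)/2$. Hence the variance of $\sum Y_i$ is at most a constant times its mean, and
\begin{equation}\label{eq_lln}
\sum Y_i\Big/\E\sum Y_i\to1\ \text{ in probability whenever }\E\sum Y_i\to\infty .
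\end{equation}

Fix $\lambda\in(0,1/2)$. Uniformly in $\lambda N<i\le N$ we have $\gamma_i=N^{-1+o(1)}$ and $c_i=\{1+o(1)\}t$. The Alpha-Spending rejections alone give $\E_NS\ge N^{1-\beta-g^2+o(1)}$. This proves the first claim if $a^*=g$.

Now let $a\in[0,g)$ be such that $x=\rho+a$ satisfies $x^2-\beta>M(a)^2$. Every $a\in(a^*,g)$ qualifies, and so does $a=0$ if $r>r^*(\beta)$. Note that $0<x<1$ and $1-\beta-a^2>0$. The number $u_0=g+\{2(g^2-a^2)\}^{1/2}$ exceeds $g$ and satisfies
\[
(g+u_0)^2/2=u_0^2+a^2=M(a)^2 .
\]
The function $u^2-(g+u)^2/2$ increases strictly for $u>g$. We can therefore choose $u>u_0$ close to $u_0$, and then a small $\eta\in(0,x)$, such that $w=1-\beta-(g+u)^2/2$ satisfies
\begin{equation}\label{eq_choice}
w>1-(x-\eta)^2>0,\qquad w+u^2-\eta>1-\beta-a^2 .
\end{equation}

Put $d=\lceil ut\rceil$, $b=(g+u)/2$ and $T=\sum_{\lambda N<i\le2\lambda N}\xi_i(d)$. Consider a signal in this range whose error exceeds $bt$. Since $b>g$, it has $Z_i\ge c_i$, and its weight is at least $\bPhi(\{b+o(1)\}t)$. Thus $\E T\ge N^{1-\beta-2b^2+o(1)}=N^{w+o(1)}$. By \eqref{eq_lln}, the event $A=\{T\ge\E T/2\}$ has probability tending to one.

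Let $B=\{R(N)\le N^{w+u^2-\eta}\}$. Since $q_d=N^{-u^2+o(1)}$, the penalty for this $d$ in \eqref{eq_levels} is at most $N^{w-\eta+o(1)}$ on $B$. On $A\cap B$ we obtain, for all $2\lambda N<i\le N$,
\[
L_i\ge N^{w+o(1)},\qquad \alpha_i\ge N^{w-1+o(1)}\ge\bPhi\{(x-\eta)t\}.
\]
Let $K$ count the signals with $2\lambda N<i\le N$ and $Z_i\ge(x-\eta)t$. Then $S\ge K$ on $A\cap B$, and
\[
\E K=\{1-2\lambda+o(1)\}\,N\pi_N\,\bPhi(\{a-\eta+o(1)\}t)\ge N^{1-\beta-a^2+o(1)}.
\]
On $A$ we have $R\ge\min\{K,N^{w+u^2-\eta}\}$. By \eqref{eq_lln} and \eqref{eq_choice}, $\E_NR\ge N^{1-\beta-a^2+o(1)}$. By \eqref{eq_valid} the same bound holds for $\E_NS$. Letting $a\downarrow a^*$ proves the first claim.

If $r>r^*(\beta)$, take $a=0$. By \eqref{eq_valid}, $\E_NR\le(N\pi_N+\alpha)/(1-\alpha)$. Markov's inequality and \eqref{eq_choice} then give $\PB(B)\to1$. Moreover $K/(N\pi_N)\to1-2\lambda$ in probability. The lower limit of the power is thus at least $1-2\lambda$, and $\lambda$ was arbitrary.
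\end{proof}

\emph{Mixtures of regimes.}
The converse proofs use the following construction. The means are drawn independently from a finitely supported distribution. Independently of them, one of finitely many \emph{regimes} $\omega$ is drawn with probability $p_\omega$. Given the means and the regime, the $Z_i$ are independent with densities $f_\omega(\cdot\mid\mu_i)$. Suppose that
\begin{equation}\label{eq_marginal}
\sum_\omega p_\omega f_\omega(z\mid m)=\varphi(z-m)\quad\text{for every possible mean }m .
\end{equation}
Then $Z_i\sim\mathcal N(\mu_i,1)$ given all the means. Writing $\E^\omega$ for the expectation given the regime, a valid procedure must satisfy
\begin{equation}\label{eq_regimes}
\sum_\omega p_\omega\,\E^\omega(V-\alpha R)\le\alpha .
\end{equation}

Within a regime the pairs $(\mu_i,Z_i)$ are independent and identically distributed. Let $f^0_\omega$ and $f^1_\omega$ be the sub-densities of $Z_i$ on the events that $H_i$ is true and false, respectively. Given $Z_i$, the decision on $H_i$ is independent of $\mu_i$. With $Q_\omega(z)=\sum_i\PB^\omega(H_i\text{ is rejected}\mid Z_i=z)\in[0,N]$, we get
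\begin{equation}\label{eq_Q}
\E^\omega V=\int Q_\omega f^0_\omega,\qquad \E^\omega S=\int Q_\omega f^1_\omega,\qquad
\E^\omega(\alpha R-V)\le N\int\{\alpha f^1_\omega-(1-\alpha)f^0_\omega\}_+ .
\end{equation}

Finally, suppose that $Z_1,\dots,Z_N$ are independent with a common density $f\le\Lambda\varphi$, where $\Lambda>1$. Then every valid procedure has
\begin{equation}\label{eq_LR}
\E R\le\frac{\alpha\Lambda}{1-\alpha}.
\end{equation}
To see this, set all means to zero, so that $V=R$. Use the density $f$ in a regime of probability $1/\Lambda$ and the density $(\Lambda\varphi-f)/(\Lambda-1)$ otherwise, and apply \eqref{eq_regimes}.

\begin{proof}[Proof of Lemma~\ref{lem_converse}]
If $a^*=0$, the claim follows from \eqref{eq_valid} and $\E_NS\le N\pi_N$. Otherwise fix $a$ with $0<a<\min\{a^*,(1-\beta)^{1/2}\}$. It suffices to show that
\begin{equation}\label{eq_goal}
\E_NR\le N^{1-\beta-a^2+o(1)} .
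\end{equation}
We build a rare regime in which the data follow Assumption~\ref{ass_model}, although many of the apparent signals are true null hypotheses. We then complete the normal marginals with regimes that allow few true discoveries.

\emph{Step 1: constants.}
Put $x=\rho+a<1$. Since $a<a^*$, we can choose $D$ with
\[
\max\{a^2,\,x^2-\beta\}<D<\min\{M(a)^2,\,1-\beta\}.
\]
Let $\bar b=\{(D-g^2)_+\}^{1/2}$. If $\bar b\le a$, set $J=1$ and $b_1=\bar b$. If $\bar b>a$, then
\[
\sqrt2\,g-(g^2-a^2)^{1/2}\le(g^2+a^2)^{1/2}<\sqrt D<M(a).
\]
This gives $(\sqrt D-\sqrt2g)^2<g^2-a^2$, which is equivalent to $(\sqrt{2D}-g)^2<D-a^2$. In this case choose a grid $a=b_1<\dots<b_J=\bar b$, not depending on $N$, whose mesh $\Delta$ satisfies
\begin{equation}\label{eq_mesh}
(\sqrt{2D}-g+\Delta)^2<D-a^2 .
\end{equation}
In both cases put $b_{J+1}=\infty$, $h_J=g$, and $h_j=(D-b_j^2)^{1/2}$ for $j<J$. Then
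\begin{equation}\label{eq_bh}
h_j\ge g,\qquad b_j^2+h_j^2\ge D\qquad(1\le j\le J).
\end{equation}
If $J\ge2$, then $b_j^2+h_j^2=D$ and $h_j<1$ for all $j$. Define intervals and means by
\[
I_j=(\delta+b_jt,\ \delta+b_{j+1}t],\qquad m_j=\delta+(g-h_j)t=\{1-h_j+o(1)\}t .
\]
The $m_j$ are distinct and lie in $(0,t)$, and $m_J=\delta$.

\emph{Step 2: regime $0$.}
Let $\kappa=(1-\alpha)/2$. Draw the data according to Assumption~\ref{ass_model}, and then assign new means independently as follows. A signal with $Z_i\in I_j$ receives the mean $m_j$ with probability one if $Z_i>\delta+at$, and with probability $\kappa$ otherwise. Every other hypothesis receives the mean zero.

This defines the densities $f_0(\cdot\mid m)$. It also defines the distribution of the means, which we use in all regimes:
\[
v_j=\PB(\mu_i=m_j)=N^{-\beta-b_j^2+o(1)},\qquad v_0=\PB(\mu_i=0)\ge1/2 .
\]
We bound $f_0(z\mid m)/\varphi(z-m)$ uniformly in $z$, in three cases.
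\begin{itemize}
\item As $b_1\le a$, every signal above $\delta+at$ receives a positive mean. Hence
\[
f_0(z\mid0)\le2\varphi(z)+2\pi_N\varphi(z-\delta)\1\{z\le\delta+at\}\le N^{(x^2-\beta-a^2)_++o(1)}\varphi(z).
\]
\item For $m_J=\delta$ we have $f_0(z\mid m_J)\le\varphi(z-\delta)/\{\kappa\bPhi(\bar bt)\}=N^{\bar b^2+o(1)}\varphi(z-m_J)$.
\item For $j<J$, the density $f_0(\cdot\mid m_j)$ is supported on $I_j$ and is at most $\pi_N\varphi(b_jt)/v_j=N^{o(1)}$. Since $b_j+h_j\le\sqrt{2D}$, every $z\in I_j$ satisfies $0\le z-m_j\le(\sqrt{2D}-g+\Delta)t$. The ratio is therefore at most $N^{(\sqrt{2D}-g+\Delta)^2+o(1)}$.
\end{itemize}
The three exponents are non-negative and smaller than $D-a^2$, by the choice of $D$, by $a<g$ and by \eqref{eq_mesh}. Choose $s<D-a^2$ larger than all of them, and put $p_0=N^{-s}$. Then
\begin{equation}\label{eq_room0}
p_0f_0(z\mid m)\le\varphi(z-m)/4\qquad\text{for all }z\text{ and }m\in\{0,m_1,\dots,m_J\}.
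\end{equation}

In regime $0$ the data have the distribution of Assumption~\ref{ass_model}, so $\E^0R=\E_NR$. On $(-\infty,\delta+at]$ we have $f_0^1\le\kappa(f_0^0+f_0^1)$. By \eqref{eq_Q}, $\E^0S\le\kappa\E_NR+N\pi_N\bPhi(at)$. As $1-\alpha=2\kappa$,
\begin{equation}\label{eq_loss}
\E^0(V-\alpha R)\ge\kappa\,\E_NR-N^{1-\beta-a^2+o(1)} .
\end{equation}

\emph{Step 3: regimes $1,\dots,J$.}
Regime $j$ takes up all the remaining mass above $t$ of the statistics with mean $m_j$. Define $p_j>0$ and the probability density $f_j(\cdot\mid m_j)$ by
\[
p_jf_j(z\mid m_j)=\{\varphi(z-m_j)-p_0f_0(z\mid m_j)\}\,\1\{z>t\}.
\]
Then $p_j\le\bPhi(t-m_j)=N^{-h_j^2+o(1)}$. Put $f_j(\cdot\mid0)=\varphi$.

If $J\ge2$, we hide the other false hypotheses among the true ones. For $l\ne j$ let $f_j(\cdot\mid m_l)=\chi_l$, the uniform density on $[y_lt-1,\,y_lt]$, where
\[
y_l=(\rho+a/2-h_l)_+<1 .
\]
Since $0\le1-h_l-y_l\le g-a/2$, we have $\varphi(z-m_l)\ge N^{-(g-a/2)^2+o(1)}$ on this interval. Together with $p_j\le N^{-g^2+o(1)}$, this yields
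\begin{equation}\label{eq_room1}
\sum_{1\le j\le J,\ j\ne l}p_j\chi_l(z)\le\varphi(z-m_l)/4 .
\end{equation}
Next, $v_l\chi_l\le N^{y_l^2-\beta-b_l^2+o(1)}\varphi$, and $y_l^2-\beta-b_l^2$ is negative. If $y_l=0$, this holds because $b_l\ge a>0$. If $y_l>0$, it holds because
\[
y_l^2+h_l^2\le(\rho+a/2)^2<x^2<\beta+D=\beta+b_l^2+h_l^2 .
\]
Therefore $\alpha\sum_{l\ne j}v_l\chi_l\le(1-\alpha)v_0\varphi$. For $J=1$ the sum is empty. In either case \eqref{eq_Q} gives $\E^j(\alpha R-V)\le Nv_j$. By \eqref{eq_bh},
\begin{equation}\label{eq_gain1}
p_j\,\E^j(\alpha R-V)\le N^{1-\beta-b_j^2-h_j^2+o(1)}\le N^{1-\beta-D+o(1)} .
\end{equation}

\emph{Step 4: the last regime.}
Let $p_*=1-\sum_{j=0}^Jp_j$, which tends to one. Define $f_*(\cdot\mid m)$ by requiring \eqref{eq_marginal}. By \eqref{eq_room0} and \eqref{eq_room1} these functions are probability densities, and $f_*(z\mid m)\le2\varphi(z-m)$. By Step~3, $f_*(z\mid m_j)=0$ for $z>t$. For $z\le t$, positivity of $m_j$ gives
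\[
\varphi(z-m_j)/\varphi(z)\le\varphi(t-m_j)/\varphi(t)=N^{1-h_j^2+o(1)} .
\]
So in this regime the $Z_i$ are independent with a common density bounded by $\Lambda\varphi$, where
\[
\Lambda=2+2\sum_{j=1}^Jv_jN^{1-h_j^2+o(1)}\le N^{1-\beta-D+o(1)} .
\]
Here we used \eqref{eq_bh} and $D<1-\beta$. Now \eqref{eq_LR} gives
\begin{equation}\label{eq_gain2}
p_*\,\E^*(\alpha R-V)\le\E^*R\le N^{1-\beta-D+o(1)} .
\end{equation}

\emph{Step 5: conclusion.}
Insert \eqref{eq_loss}, \eqref{eq_gain1} and \eqref{eq_gain2} into \eqref{eq_regimes} and divide by $p_0$. This gives
\[
\kappa\,\E_NR\le N^{1-\beta-a^2+o(1)}+N^{s+1-\beta-D+o(1)} .
\]
Since $s<D-a^2$, inequality \eqref{eq_goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_barrier}]
Put $k_0=(1-\beta-g^2)_+$. In regime $0$, draw the data according to Assumption~\ref{ass_model}. Assign the mean $t$ to the signals with $Z_i>t$, and the mean zero to all other hypotheses. A hypothesis is then false with probability $v=N^{-\beta-g^2+o(1)}$, which tends to zero. As in Step~2 above, $f_0(z\mid0)\le N^{k_0+o(1)}\varphi(z)$. Also
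\[
f_0(z\mid t)\le\frac{\varphi(t-\delta)}{\bPhi(t-\delta)}\,e^{-(z-t)^2/2}=N^{o(1)}\varphi(z-t).
\]
We can thus choose $p_0=N^{-k_0+o(1)}$ with $p_0f_0(z\mid m)\le\varphi(z-m)/2$ for $m\in\{0,t\}$. Define a second regime $*$ by \eqref{eq_marginal}, so that $f_*(\cdot\mid0)\ge\varphi/2$. In regime $0$,
\[
\E^0(V-\alpha R)\ge(1-\alpha)\E_NR-Nv .
\]

(a) The false hypotheses are unrestricted, so we may replace $f_*(\cdot\mid t)$ by $\varphi$, and \eqref{eq_regimes} still holds. Since $v\to0$, \eqref{eq_Q} gives $\E^*(V-\alpha R)\ge0$. Hence $(1-\alpha)\E_NR\le Nv+\alpha/p_0\le N^{k_0+o(1)}$.

(b) Use the two regimes for $i\ge2$ only, and draw $(\mu_1,Z_1)$ according to Assumption~\ref{ass_model}. Let $U$ be an independent uniform variable on $[0,1]$. Select regime $0$ if the fractional part of $\Phi(Z_1-\mu_1)+U$ is less than $p_0$.

Given $U$ and the means, this event has probability $p_0$ and is determined by $Z_1$. Conditionally on $U$ and the means, the marginals are therefore normal, and the time $\tau$ that equals $N$ in regime $0$ and $1$ otherwise is a stopping time.

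After averaging over $U$, the regime is independent of the means and of $Z_1$. So in regime $0$ the data again follow Assumption~\ref{ass_model}. In the other regime $V(\tau)-\alpha R(\tau)\ge-\alpha$. Property (b) now gives
\[
p_0\{(1-\alpha)\E_NR-Nv-1\}-\alpha\le\alpha ,
\]
and hence $\E_NR\le N^{k_0+o(1)}$.
\end{proof}

\end{document}
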